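# Nonlinear Multiview Analysis with Noisy Shared Components: Affine Identifiability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear canonical correlation analysis (CCA) recovers the components shared by two views up to a linear transformation, whatever their distribution. Lyu and Fu extended this guarantee to distortions that act on each channel separately. They asked about general distortions, about views whose latent components are similar but not identical, and about finite samples. This work addresses the three questions in one model, in which each view is an arbitrary nonlinear mixture of a noisy copy of the shared components and of private interference. The main theorem shows that, under Gaussian noise with unknown covariances, two views determine the noisy components up to affine maps. The distortions need only be measurable, and the shared components may have any distribution that is not confined to a hyperplane. With three views, the noise distributions may be unknown as well, under mild conditions that do not suffice with two. For equal Gaussian noise covariances, we show that view matching with an entropy regularizer recovers the components up to a rigid motion after noise whitening. We determine the stability of this criterion and obtain a nearly parametric rate for an implementation with invertible networks.

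**Index Terms:** Unsupervised learning, multiview analysis, nonlinear mixtures, identifiability, sample complexity.

## I. Introduction

Multiview analysis extracts what is common to several measurements of one entity, such as an image and its caption. Its basic tool, CCA [1], is well understood for linear mixtures. It tolerates colored noise of unknown covariance [2], and it identifies the shared subspace under strong view-specific interference [3]. The shared components need not be statistically independent.

Deep CCA [4] and many self-supervised methods replace the linear maps of CCA by neural networks. Lyu and Fu [5] showed that the linear guarantee survives *post-nonlinear* distortion, where an unknown scalar function acts on each channel. For general distortions, subsequent work identifies exactly shared components up to an arbitrary invertible map [6]–[8]. This removes the interference but leaves the nonlinearity in place.

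Recent results remove general distortions under further assumptions. Two views suffice when the latent variables are Gaussian or belong to a few related families [9]–[11]. Three views suffice when the posteriors lie in a finite-dimensional exponential family [12]. These results leave open the question closest to classic CCA: can two views remove a general distortion when nothing is known about the distribution of the shared components?

We show that they can, provided that each view sees the shared components through Gaussian noise. The noise may be arbitrarily weak. Without it, the conclusion is false.

**Contributions.**

- **Identifiability from two views.** For Gaussian noise with unknown, view-dependent covariances, every solution of a natural identification criterion is affine in the true noisy components (Theorem 1). We assume no smoothness of the distortions and no density, moments or independence for the shared components. Their number is identified too.
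- **Identifiability under unknown noise.** With three views, the noise need not belong to any parametric family (Theorem 2). An example shows that the third view cannot be dropped from this statement (Proposition 1).
- **A stable criterion and its sample complexity.** For equal Gaussian covariances, matching with an entropy regularizer has only the desired global minimizers (Theorem 3). An excess loss of $\varepsilon$ gives a squared recovery error of at most $\varepsilon e^{C\sqrt{\log(1/\varepsilon)}}$, which is sharp up to $C$ (Theorem 4). With $N$ samples and a well-specified network, the squared error is $N^{-1+o(1)}$ (Theorem 5).

The work is theoretical, and no experiments are reported.

**Notation.** The subscript $q$ indexes views. We write $\stackrel{d}{=}$ for equality in distribution, $H$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation distance. The standard Gaussian density is $\gamma$, and $Df$ is the Jacobian of $f$. All maps are Borel, and all variables take values in standard Borel spaces.

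## II. Background

### A. Linear Multiview Models

Probabilistic CCA [2] uses the model
$$y_q=A_qs+v_q,\qquad q=1,2,\tag{1}$$
where $s\in\mathbb R^K$ is shared and the $v_q$ are independent Gaussian noises with unknown nonsingular covariances. Suppose that $A_q$ has full column rank. Generalized least squares then splits $y_q$ into a noisy copy $s+n_q$ of the shared vector and an independent residual. Thus the two views of (1) contain similar, but not identical, latent components.

### B. Nonlinear Multiview Models

The model of [5] is $y_q=g_q(A_q[s^\top,c_q^\top]^\top)$, where $c_q$ is private and $g_q$ acts coordinatewise. Suppose that we keep exact sharing and allow a general mixture $y_q=g_q(s,c_q)$. Any bijection of $s$ can then be absorbed into $g_1$ and $g_2$. The ambiguity in [6]–[8] is therefore a property of the noiseless model, and no criterion can remove it.

## III. Proposed Approach

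### A. A Noisy Nonlinear Multiview Model

We consider
$$y_q=g_q(z_q,c_q),\qquad z_q=s+n_q\in\mathbb R^K,\qquad q=1,\dots,Q,\tag{2}$$
where the blocks $s,n_1,c_1,\dots,n_Q,c_Q$ are mutually independent. Entries within a block may be dependent. The only requirement on $g_q$ is that $z_q$ can be read off the view: some function $f_q^\star$ satisfies
$$f_q^\star(y_q)=z_q\quad\text{almost surely.}\tag{3}$$
The dimension $K$, the maps $g_q$ and all the distributions are unknown.

This includes (1) with an arbitrary distribution of $s$, followed by an arbitrary injective distortion of each view. Interference whose distribution depends on $z_q$ is included too, because the dependence can be absorbed into $g_q$.

**Definition 1 (Equivalent Models).** Two models of the form (2)–(3) are *equivalent* if they give the same distribution to $(y_1,\dots,y_Q)$.

We mark the quantities of the second model with hats. By (3), both $z_q$ and $\hat z_q$ are functions of $y_q$, so they can be compared sample by sample.

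### B. Identification Criterion

We seek encoders whose outputs follow a linear model and retain all the cross-view information:
$$
\begin{aligned}
\text{find}\quad&u_q=f_q(y_q),\quad q=1,\dots,Q,\\
\text{s.t.}\quad&(u_1,\dots,u_Q)\stackrel d=(\hat s+\hat n_1,\dots,\hat s+\hat n_Q)\text{ for some independent }\hat s,\hat n_1,\dots,\hat n_Q,\\
&y_q\text{ is independent of the other views given }u_q .
\end{aligned}\tag{4}
$$
The last constraint plays the role of the invertibility constraint in [5]. The encoders $f_q^\star$ are feasible.

Conversely, every feasible point defines an equivalent model with $\hat z_q=u_q$. Indeed, by the last constraint, the views can be generated by drawing $(u_1,\dots,u_Q)$ and then drawing each $y_q$ independently from its conditional law given $u_q$. Such a draw can be written as $\hat g_q(u_q,\hat c_q)$ with an independent uniform variable $\hat c_q$. It therefore suffices to compare equivalent models.

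### C. Nonlinearity Removal with Two Views

**Theorem 1 (Two Views).** *Let $Q=2$. Consider two equivalent models, each satisfying:*

- *(A1) $n_q\sim\mathcal N(0,\Sigma_q)$ for some $\Sigma_q\succ0$, $q=1,2$;*
- *(A2) $s$ is not concentrated on an affine hyperplane.*

*Then $\hat K=K$, and there are nonsingular matrices $\Theta_q$ and vectors $b_q$ such that*
$$\hat z_q=\Theta_qz_q+b_q\quad\text{almost surely},\qquad q=1,2.$$
*If, in addition, no projection $v^\top s$ with $v\ne0$ is Gaussian, then $\Theta_1=\Theta_2=\Theta$, $b_1=b_2=b$, and*
$$(\hat s,y_1,y_2)\stackrel d=(\Theta s+b,y_1,y_2).$$

*Proof:* See Appendix A.

The theorem reduces the nonlinear problem to the linear one. Condition (A2) allows $s$ to be discrete, heavy-tailed, or supported on a curve, such as the parabola in the experiments of [5]. The ambiguity that remains for Gaussian $s$ already exists in the linear model. For scalar Gaussian $s$, slightly rescaling one view gives another valid split into signal and noise.

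The proof starts from the fact that the interaction between $z_1$ and $z_2$ depends only on $\Sigma_1^{-1}z_1+\Sigma_2^{-1}z_2$. A second model supplies further vector fields along which the interaction is unchanged. These fields lie in a finite-dimensional, translation-invariant space, which makes $\hat z_q$ an exponential polynomial in $z_q$. Strict convexity excludes oscillating terms. The Gaussian tails of $\hat z_1-\hat z_2$ exclude all the other nonlinear terms.

**Remark 1.** If $\mathbb E\|s\|^2<\infty$, the Gaussian version of (4) is equivalent to minimizing
$$\mathrm{KL}(P_{u_1,u_2}\,\|\,r)-I(u_1;u_2)$$
over the encoders and over the laws $r$ of linear models satisfying (A1)–(A2). By data processing, the minimum is the finite number $-I(y_1;y_2)$, attained exactly at the feasible points. Theorem 1 thus applies to this objective, which is of the distribution-matching type studied in [16].

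### D. Nonlinearity Removal under Unknown Noise

A third view lets us drop the Gaussian assumption, at the cost of a condition on the support of $s$.

**Theorem 2 (Unknown Noise).** *Let $Q\ge3$. Consider two equivalent models, each satisfying:*

- *(B1) the characteristic function of each $n_q$ is nonzero on a dense set, and $n_1$ has a density;*
- *(B2) the support of $s$ is the closure of a connected open set.*

*Then $\hat K=K$, and for some nonsingular $\Theta$ and some $b$,*
$$(\hat s,y_1,\dots,y_Q)\stackrel d=(\Theta s+b,y_1,\dots,y_Q).$$
*If $s$ has an everywhere positive density, then also $\hat z_q=\Theta z_q+b_q$ almost surely, for every $q$ and some vectors $b_q$.*

*Proof:* See Appendix B.

Condition (B1) holds for uniform, Laplace and Cauchy noise. It holds for every density with a finite exponential moment, however rough, since the characteristic function is then analytic.

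**Proposition 1.** *Theorem 2 is false for $Q=2$. Theorem 1 is false if $\Sigma_2$ may be singular.*

*Proof:* Let $a,b,e$ be independent standard Gaussians, and let $F$ be continuous and not affine. Take $y_q=z_q$, with
$$s=(a,\,F(a)+b),\qquad n_1\sim\mathcal N(0,I_2),\qquad n_2=(0,e).$$
Define
$$\hat s=\Big(a,\,F(a)+\tfrac{b+e}2\Big),\qquad\hat n_1=n_1+\Big(0,\tfrac{b-e}2\Big),\qquad\hat n_2=0 .$$
These are independent because $b+e$ and $b-e$ are. We have $\hat z_1=z_1$, while $\hat z_2$ is the image of $z_2$ under the nonaffine bijection $(x,x')\mapsto(x,(x'+F(x))/2)$. The two models are therefore equivalent, and both satisfy (B1)–(B2). Moreover, $\hat s$ is a function of $y_2$ and $s$ is not. ∎

### E. Related Works

The closest result is Sahani's theorem for exponential-family recognition models [12]. It assumes at least three views and continuous, open recognition maps, and under those assumptions it covers Gaussian noise in (2). The identity (9) below and its first differentiation have counterparts there. In [12], one finishes by varying a third view while two are held fixed. Theorem 1 has no third view to vary, and Theorem 2 has no finite-dimensional exponential family.

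Han, Matthes and Shen [9], [10] treat Gaussian and certain Lancaster priors, with a spectral separation condition for finite-dimensional encoders. Gresele *et al.* [13] consider noisy views of independent components. They identify them up to componentwise bijections, and up to affine maps in the limit of infinitely many views. The results in [14]–[16] specify the form of the conditional law of a latent vector given another vector. In (2), the law of $z_2$ given $z_1$ depends on the unknown distribution of $s$.

We use several classical ideas. Finite-dimensional translation-invariant function spaces consist of exponential polynomials [17]. Appendix B uses Kotlarski's factorization of characteristic functions [18], and it treats a third measurement as an instrument, as in [19]. Lemma 2 is a local Mazur–Ulam statement. For norms it is due to Mankiewicz [20], and for globally defined maps it follows from Kivioja and Le Donne [21]. Its proof uses point reflections, as in [22].

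## IV. Practical Implementation

Problem (4) requires a model for the distribution of $\hat s$. This can be avoided when the two views have the same noise covariance, as is natural for two augmentations of one sample.

Throughout this section, $Q=2$, the dimension $K$ is known, (A1)–(A2) hold with an unknown $\Sigma_1=\Sigma_2$, and $\mathbb E\|s\|^2<\infty$. By absorbing a linear map into $g_q$, we normalize $\Sigma_1=\Sigma_2=I$.

### A. Reformulation

For encoders with square-integrable outputs $u_q=f_q(y_q)\in\mathbb R^K$, define
$$\mathsf L(f_1,f_2)=\tfrac12\mathbb E\|u_1-u_2\|^2-H(u_1)-H(u_2),\tag{5}$$
where $H(u_q)=-\infty$ if $u_q$ has no density. Let $\mathsf L_\star=\mathsf L(f_1^\star,f_2^\star)$.

This alignment-plus-entropy objective is known [6], [16], [23]. In [16] it arises from a flat latent prior. The next theorem shows that it is exact for every distribution of $s$ considered here.

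**Theorem 3 (Exact Recovery).** *The minimum of (5) is $\mathsf L_\star$. It is attained if and only if $u_q=Oz_q+b$ almost surely for $q=1,2$, with a common orthogonal matrix $O$ and vector $b$.*

*Proof:* See Appendix C.

### B. Stability

Define the recovery error
$$\mathsf{err}(f_1,f_2)=\min_{O^\top O=I,\ b}\ \sum_{q=1}^2\mathbb E\|u_q-Oz_q-b\|^2 .$$

**Theorem 4 (Stability).** *Let $s$ be bounded. There are $C,\varepsilon_0>0$, depending only on the law of $s$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$\mathsf L(f_1,f_2)\le\mathsf L_\star+\varepsilon\quad\Longrightarrow\quad\mathsf{err}(f_1,f_2)\le\varepsilon\,e^{C\sqrt{\log(1/\varepsilon)}} .\tag{6}$$
*For $s$ uniform on $\{-1,1\}$, the implication with $C=1$ fails for arbitrarily small $\varepsilon$.*

*Proof:* See Appendix D.

The bound holds for all measurable encoders. Its constants do not depend on the distortions, the interference or the dimensions of the views.

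### C. Parametrization and Sample Complexity

Invertible networks avoid the need to estimate entropies. Let $y_q\in\mathbb R^{M_q}$, and let $F_q=(f_q,k_q)$ be a $C^1$ diffeomorphism of $\mathbb R^{M_q}$ with parameters $\vartheta$. Here $f_q$ denotes its first $K$ outputs. We minimize the sample average of
$$l_\vartheta=\tfrac12\|f_1(y_1)-f_2(y_2)\|^2+\sum_{q=1}^2\Big(\tfrac12\|k_q(y_q)\|^2-\log|\det DF_q(y_q)|\Big).\tag{7}$$

**Theorem 5 (Sample Complexity).** *Let $s$ be bounded, let each $g_q$ be a $C^1$ diffeomorphism of $\mathbb R^{M_q}$, and let each $c_q$ be standard Gaussian. Suppose that:*

- *$\vartheta$ ranges over a compact subset of $\mathbb R^p$, and some $\vartheta_\star$ gives $F_q=g_q^{-1}$ for $q=1,2$;*
- *$F_q(y_q)$ and $\log|\det DF_q(y_q)|$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $\vartheta$, where $\Lambda=\Lambda(y_1,y_2)$ has finite moments of all orders.*

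*Fix $\eta>0$. With probability tending to one, every minimizer of the average of (7) over $N$ independent samples satisfies $\mathsf{err}(f_1,f_2)\le N^{-1+\eta}$.*

*Proof:* See Appendix E.

The Gaussian assumption on $c_q$ covers all diffeomorphic images of Gaussian interference. The distribution of $s$ remains nonparametric and is never estimated. Earlier finite-sample analyses of exactly shared components appear in [7], [24].

### D. Connection to Deep CCA

Deep CCA minimizes the first term of (5) subject to whitening. It therefore returns leading singular functions of the conditional expectation operator, and these are affine only for special latent distributions. Klindt, LeCun and Balestriero [11] prove exact and approximate recovery for Gaussian latent variables. They also show that, within their model class, whitening gives linear recovery only in the Gaussian case. Theorems 3 and 4 show that, under (2), replacing whitening by entropy removes the need for a special prior.

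## V. Conclusion

Noise between the views makes general nonlinear distortions removable. Two views suffice for Gaussian noise, and three suffice for unknown noise under (B1)–(B2). For equal Gaussian covariances, a simple criterion achieves stable recovery at a nearly parametric rate.

Three questions remain. First, the example in Proposition 1 has singular noise in one view. We do not know whether two views suffice when both noises have unknown densities and $s$ has a positive density. Second, the stability and sample complexity results assume equal covariances. Third, all our guarantees concern global or nearly global minimizers, and we have not analyzed how to compute them.

## Appendix A: Proof of Theorem 1

An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(x)e^{\lambda^\top x}$, with polynomials $p_\lambda$ and *exponents* $\lambda\in\mathbb C^K$. "Analytic" means real analytic.

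**Lemma 1.** *Let $\kappa:\mathbb R^K\to\mathbb R$ be analytic with $\nabla^2\kappa\succ0$, and put $\theta(w)=(\nabla\kappa(w),1)\in\mathbb R^{K+1}$. Let $\eta_1,\eta_2$ be analytic $\mathbb C^{K+1}$-valued functions on open balls $B_1,B_2$ such that*
$$\big(\eta_1(x_1)-\eta_2(x_2)\big)^\top\theta(x_1+x_2)=0\quad\text{on }B_1\times B_2.\tag{8}$$
*Then $\eta_1$ is an exponential polynomial, and each of its nonzero exponents has a nonzero real part.*

*Proof:* The vectors $\theta,\partial_1\theta,\dots,\partial_K\theta$ form a basis at every point, because $\nabla^2\kappa\succ0$. Evaluate (8) and its first derivatives in $x_2$ at a fixed $x_2^0$. This gives a nonsingular linear system for $\eta_1(x_1)$. Its solution is analytic on all of $\mathbb R^K$ and is linear in $(\eta_2(x_2^0),D\eta_2(x_2^0))$. The same holds with the indices exchanged. Hence both functions extend analytically to $\mathbb R^K$, and (8) holds everywhere.

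The same argument shows that the space $V$ of global analytic solutions is finite-dimensional. The value and derivative of $\eta_2$ at one point determine $\eta_1$, which in turn determines $\eta_2$.

The commuting operators $D_j(\eta_1,\eta_2)=(\partial_j\eta_1,-\partial_j\eta_2)$ preserve $V$. The value $\eta_1(x)$ is the first component of $\exp(\sum_jx_jD_j)(\eta_1,\eta_2)$ at the origin. So $\eta_1$ is an exponential polynomial whose exponents are joint eigenvalues of the $D_j$. Each joint eigenvalue $\lambda$ has a nonzero eigenvector $(a_1e^{\lambda^\top x_1},a_2e^{-\lambda^\top x_2})$. For this eigenvector, (8) reads
$$e^{\lambda^\top w}\,a_1^\top\theta(w)=a_2^\top\theta(w),\qquad w\in\mathbb R^K .$$

Suppose that $\lambda=i\omega$ with $\omega\in\mathbb R^K\setminus\{0\}$. The range of $\nabla\kappa$ is open. Taking moduli and using homogeneity gives
$$(a_1^\top\theta)(\bar a_1^\top\theta)=(a_2^\top\theta)(\bar a_2^\top\theta)$$
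as polynomials in $\theta\in\mathbb R^{K+1}$. Thus $a_1,a_2\neq0$. By unique factorization, $a_2=ca_1$ or $a_2=c\bar a_1$ with $|c|=1$.

In the first case, $(e^{i\omega^\top w}-c)\,a_1^\top\theta(w)\equiv0$. This is impossible, because both factors are analytic and neither vanishes identically.

In the second case, multiply the eigenvector by a scalar of modulus one so that $c=1$. Write $\operatorname{Im}(e^{it}a_1)=(v(t),v_0(t))\in\mathbb R^K\times\mathbb R$. The equation becomes
$$v(t)^\top\nabla\kappa(w)+v_0(t)=0\quad\text{whenever }\omega^\top w=2t .$$
Since $v(t+\pi)=-v(t)$, some $t$ has $\omega^\top v(t)=0$. For this $t$ we may differentiate in $w$ along $v(t)$, which gives $v(t)^\top\nabla^2\kappa(w)\,v(t)=0$. Hence $v(t)=0$, and then $v_0(t)=0$. So $e^{it}a_1$ is real and $a_2=e^{2it}a_1$. This is the first case again. ∎

We now prove the theorem. Let $\mu$ be the law of $s$.

**Step 1: The change of variables is analytic.** The posterior of $s$ given $y_1$ is proportional to
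$$\exp\big(z_1^\top\Sigma_1^{-1}s-\tfrac12s^\top\Sigma_1^{-1}s\big)\,\mu(ds).$$
As a function of $\Sigma_1^{-1}z_1$, its log-normalizer is finite and analytic on $\mathbb R^K$. The Hessian is the posterior covariance, which is positive definite by (A2). The posterior mean $T(z_1)$ is therefore an analytic diffeomorphism onto an open set. The same holds for $\hat T$.

We compute the conditional mean of $\hat z_2$ given $y_1$ in both models. In the hatted model it is absolutely convergent and equals $\hat T(\hat z_1)$. In the other model it is the posterior average $A(z_1)$ of $\mathbb E[\hat z_2\mid s]$. The numerator of this average is a Laplace transform that converges absolutely for almost every $z_1$. By convexity it converges absolutely everywhere, so $A$ is analytic on $\mathbb R^K$. We conclude that
$$\hat T(\hat z_1)=A(z_1)\quad\text{almost surely.}$$

Thus $\hat z_1=h_1(z_1)$, where $h_1=\hat T^{-1}\circ A$ is analytic on an open set of full Lebesgue measure. Symmetrically, $z_1=\hat h_1(\hat z_1)$. On the open set of full measure where $\hat h_1\circ h_1$ is defined, it is the identity by continuity. Hence $h_1$ is an injective immersion there, and $\hat K\ge K$. By symmetry, $\hat K=K$. The same argument gives $\hat z_2=h_2(z_2)$.

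**Step 2: A functional equation.** In the coordinates $x_q=\Sigma_q^{-1}z_q$, the joint density is proportional to
$$\exp\Big(\kappa(x_1+x_2)-\tfrac12\sum_qx_q^\top\Sigma_qx_q\Big),\qquad\kappa(w)=\log\int e^{w^\top s-\frac12s^\top(\Sigma_1^{-1}+\Sigma_2^{-1})s}\mu(ds).$$
As in Step 1, $\kappa$ is analytic with $\nabla^2\kappa\succ0$. Put $\Phi_q(x)=\hat\Sigma_q^{-1}h_q(\Sigma_qx)$. On a product of balls where these maps are analytic and nonsingular, the change-of-variables formula gives
$$\kappa(x_1+x_2)=\hat\kappa\big(\Phi_1(x_1)+\Phi_2(x_2)\big)+\alpha_1(x_1)+\alpha_2(x_2)+\text{const},\tag{9}$$
where
$$\alpha_q(x)=\tfrac12x^\top\Sigma_qx-\tfrac12\Phi_q^\top\hat\Sigma_q\Phi_q+\log|\det D\Phi_q| .$$

Fix a coordinate vector $e_j$, and let $\xi_q=(D\Phi_q)^{-1}e_j$ and $\beta_q=\xi_q^\top\nabla\alpha_q$. The operator $\xi_1^\top\nabla_{x_1}-\xi_2^\top\nabla_{x_2}$ annihilates the $\hat\kappa$ term of (9). Hence $\eta_q=(\xi_q,-\beta_q)$ satisfies (8).

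The Piola identity $\operatorname{div}(\det(D\Phi_1)\,\xi_1)=0$ gives $\xi_1^\top\nabla\log|\det D\Phi_1|=-\operatorname{div}\xi_1$. Expanding $\beta_1$, we obtain
$$e_j^\top h_1(\Sigma_1x)=\xi_1(x)^\top\Sigma_1x-\operatorname{div}\xi_1(x)-\beta_1(x).$$
By Lemma 1, $h_1$ agrees on a ball with an exponential polynomial $P$ whose nonzero exponents have nonzero real parts. By analytic continuation, $P$ is real-valued and $\hat T\circ P=A$ on all of $\mathbb R^K$. Therefore $\hat z_1=P(z_1)$ almost surely.

**Step 3: Growth.** Let $\mathcal G$ be the set of continuous functions $F:\mathbb R^K\to\mathbb C$ such that
$$\int\exp\big(c|F(z)|^2-C\|z\|^2\big)\,dz<\infty\quad\text{for some }c,C>0 .$$
This is a translation-invariant vector space.

The difference $\hat z_1-\hat z_2$ is Gaussian, so $\mathbb E\exp(c\|\hat z_1-\hat z_2\|^2)<\infty$ for some $c>0$. Given $s$, the variables $z_1$ and $\hat z_2$ are independent. By Fubini's theorem, there are fixed $s_0$ and $u_0$ with
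$$\mathbb E\exp\big(c\|P(s_0+n_1)-u_0\|^2\big)<\infty .$$
Hence each component $P_j$ belongs to $\mathcal G$.

The span of the translates of $P_j$ lies in $\mathcal G$. It is finite-dimensional, so it contains all derivatives of $P_j$. It thus contains $e^{\lambda^\top z}$ for each exponent $\lambda$ of $P_j$, since a suitable constant-coefficient differential operator maps $P_j$ to this function. But $e^{\lambda^\top z}\notin\mathcal G$ when $\operatorname{Re}\lambda\ne0$. So $P_j$ is a polynomial.

A polynomial of degree at least two grows at least quadratically on an open cone, and so is not in $\mathcal G$. Hence $P$ is affine. Its linear part is nonsingular because $\hat z_1$ has a density. The second view is treated in the same way.

**Step 4: The shared components.** The variable
$$\hat z_1-\hat z_2=(\Theta_1-\Theta_2)s+\Theta_1n_1-\Theta_2n_2+b_1-b_2$$
is Gaussian with mean zero. By Cramér's decomposition theorem, each entry of $(\Theta_1-\Theta_2)s$ is Gaussian or constant. The additional hypothesis and (A2) force $\Theta_1=\Theta_2$, and then $b_1=b_2$.

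After an affine change of the hatted model, we may assume $\hat z_q=z_q$. Comparing characteristic functions near the origin shows that $\sum_qt_q^\top(\Sigma_q-\hat\Sigma_q)t_q$ is a function of $t_1+t_2$. Evaluating it at $(t,0)$, $(0,t)$ and $(t,-t)$ gives $\hat\Sigma_q=\Sigma_q$. Gaussian deconvolution then gives $\hat\mu=\mu$. The conditional law of $y_q$ given $z_q$ is common to the two models, so the joint laws of the shared vector and the views agree. ∎

## Appendix B: Proof of Theorem 2

Call $d:\mathbb R^K\to[0,\infty)$ a *gauge* if it is continuous, even and subadditive, and if $d(v_k)\to0$ exactly when $v_k\to0$. Then $d(x-x')$ is a complete metric, and the Euclidean diameter of $\{d\le r\}$ tends to zero with $r$.

**Lemma 2.** *Let $d,\hat d$ be gauges on $\mathbb R^K$. Let $m:U\to\hat U$ be a bijection between open sets with $\hat d(m(x)-m(x'))=d(x-x')$. Then $m$ is locally affine.*

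*Proof:* We first show that $m$ is a polynomial of degree at most $K$ on each open Euclidean ball $B$ whose closure lies in $U$.

Take a slightly larger closed ball $B^+\subset U$. For small $r$, the set $S_r=\{d\le r\}$ is a compact symmetric neighborhood of $0$, and $m(B^+)+\{\hat d\le r\}\subset\hat U$. Let $v$ be an extreme point of the convex hull of $S_r$, so that $v\in S_r$. Suppose that $x\pm v\in B^+$.

If $x+w$ is within $d$-distance $r$ of both $x-v$ and $x+v$, then $v\pm w\in S_r$, which forces $w=0$. Consequently $m(x)$ is the only point within $\hat d$-distance $r$ of both $m(x-v)$ and $m(x+v)$. The set of such points is invariant under reflection about their midpoint. Hence
$$m(x+v)+m(x-v)=2m(x).\tag{10}$$

Choose a basis consisting of such extreme points, and tile $\mathbb R^K$ by the cells of the lattice that it generates. For small $r$, the cells meeting $B$ lie in $B^+$, and they are connected through common facets. On each such cell, interpolate $m$ at the vertices by the polynomial that is affine in each lattice coordinate. By (10), adjacent cells give the same polynomial. On each cell, its values are convex combinations of the vertex values. These polynomials therefore converge to $m$ uniformly on $B$ as $r\to0$. They have degree at most $K$, and so does $m$.

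Now fix $x_0\in U$ and a small $r$, and put $W=\{d<r\}$. Let $\Gamma$ be the group of $d$-isometries of $W$ onto itself that fix $0$. By the first part, its elements are uniformly bounded polynomials of degree at most $K$ on a fixed ball about $0$. Their Jacobians at $0$ thus form a bounded matrix group. Such a group preserves a positive definite form $S$.

For $x$ near $x_0$, the map $m_x(w)=m(x+w)-m(x)$ is an isometry of $W$ onto $\{\hat d<r\}$. Hence $m_{x_0}^{-1}\circ m_x\in\Gamma$. The first part also applies to $m^{-1}$, so $Dm(x_0)$ is nonsingular. The matrix $J(x)=Dm(x_0)^{-1}Dm(x)$ therefore satisfies $J^\top SJ=S$ near $x_0$. This is a polynomial identity, so the polynomial $J$ is bounded on $\mathbb R^K$ and must be constant. ∎

We now prove the theorem. Let $\mu$ be the law of $s$, and let $\varphi_q$ be the characteristic function of $n_q$. For bounded $\psi$, we have the implication
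$$\mathbb E[\psi(s)G(y_3)]=0\text{ for all bounded }G\quad\Longrightarrow\quad\psi(s)=0\text{ a.s.}\tag{11}$$
To see this, take $G=e^{it^\top z_3}$. The Fourier transform of $\psi\mu$ then vanishes on the dense set $\{\varphi_3\ne0\}$, and hence everywhere.

**Step 1: Both models see a location family.** In the hatted model, the variable
$$\hat\varphi_1(t+t')\,e^{it^\top\hat z_1+it'^\top\hat z_2}-\hat\varphi_1(t)\hat\varphi_2(t')\,e^{i(t+t')^\top\hat z_1}$$
has conditional mean zero given $\hat s$. It is therefore orthogonal to every bounded $G(y_3)$. This is a property of the law of the views, so it also holds in the other model.

Put $\chi_q(t)=\mathbb E[e^{it^\top\hat z_q}\mid s]$. Apply (11) for a countable dense set of pairs $(t,t')$ and use continuity. For almost every $s$, we obtain
$$\hat\varphi_1(t+t')\chi_1(t)\chi_2(t')=\hat\varphi_1(t)\hat\varphi_2(t')\chi_1(t+t')\quad\text{for all }t,t'.\tag{12}$$

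Fix such an $s$, and let $\psi=\chi_1/\hat\varphi_1$ on the dense set $D=\{\hat\varphi_1\ne0\}$. Setting $t=0$ gives $\chi_2=\psi\hat\varphi_2$ on $D$. Hence, for some $\delta>0$,
$$\psi(t+t')=\psi(t)\psi(t')\quad\text{whenever }t,\ t+t'\in D\text{ and }\|t'\|<\delta .$$
The function $\psi$ is continuous, with $\psi(0)=1$ and $\psi(-t)=\overline{\psi(t)}$. So $\psi(t)=e^{it^\top m(s)}$ for $\|t\|<\delta$, where $m(s)=-i\nabla\psi(0)$ is real and Borel in $s$. Every point of $D$ is joined to $0$ by a chain in $D$ with steps shorter than $\delta$. The formula thus holds on $D$, and by continuity
$$\chi_q(t)=e^{it^\top m(s)}\hat\varphi_q(t)\quad\text{for all }t,\qquad q=1,2 .$$

**Step 2: The latent vectors correspond.** Let $q\in\{1,2\}$, and let $G$ be a bounded function of the remaining views $y_{-q}$. Computing $\mathbb E[e^{it^\top\hat z_q}G]$ in both models gives
$$\hat\varphi_q(t)\,\mathbb E[e^{it^\top m(s)}G]=\hat\varphi_q(t)\,\mathbb E[e^{it^\top\hat s}G].$$
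Hence $(m(s),y_{-q})\stackrel d=(\hat s,y_{-q})$.

Exchanging the models gives a map $\hat m$ with $(\hat m(m(s)),y_3)\stackrel d=(s,y_3)$. Apply (11) to $\psi=F\circ\hat m\circ m-F$ for bounded $F$. It follows that $\hat m(m(s))=s$ almost surely, so conditioning on $m(s)$ is the same as conditioning on $s$.

Write $P^q_s$ for the law of $y_q$ given $s$. We have shown that $P^q_s=\hat P^q_{m(s)}$ for every $q$ and almost every $s$. By conditional independence,
$$(m(s),y_1,\dots,y_Q)\stackrel d=(\hat s,y_1,\dots,y_Q).$$

**Step 3: The correspondence is affine.** Let $d(v)$ be the total variation distance between the laws of $n_1$ and $n_1+v$. It is even and subadditive. It is continuous because $n_1$ has a density, it is positive for $v\neq0$, and it tends to one at infinity. So $d$ is a gauge, and likewise $\hat d$.

For almost every $s$, a fixed Markov kernel maps the law of $s+n_1$ to $P^1_s$, and $f_1^\star$ maps it back. Neither operation increases total variation. For $s,s'$ in a set of full measure, we therefore have
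$$d(s-s')=\mathrm{TV}(P^1_s,P^1_{s'})=\hat d\big(m(s)-m(s')\big).$$
So $m$ extends to an isometry on $\operatorname{supp}\mu$. Its image is complete, hence closed, and equals $\operatorname{supp}\hat\mu$.

Let $U$ and $\hat U$ be the open sets in (B2). The nonempty open set $U\cap m^{-1}(\hat U)$ is mapped homeomorphically onto an open subset of $\mathbb R^{\hat K}$. By invariance of domain, $\hat K=K$ and $m(U)$ is open. Lemma 2 and the connectedness of $U$ give $m(s)=\Theta s+b$ on the support. The matrix $\Theta$ is nonsingular because $m$ is injective.

**Step 4: The noisy components.** After an affine change of the hatted model, $(s,y_q)$ and $(\hat s,y_q)$ have the same law. Suppose that $s$ has a positive density $\pi$. The posterior of $s$ given $y_q$ is proportional to $\pi$ times the law of $z_q-n_q'$, where $z_q$ is held fixed and $n'_q$ is a fresh copy of $n_q$. The same description holds in the hatted model.

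Divide by $\pi$ and normalize. For almost every $y_q$, the law of $\hat n_q$ is the law of $n_q$ translated by $\hat z_q-z_q$. No probability law is invariant under a nonzero translation, so $\hat z_q-z_q$ is almost surely constant. ∎

## Appendix C: Proof of Theorem 3

We may assume that $\mathsf L<\infty$, so that both entropies are finite. Consider one view and drop its index. Let $p_z$ and $p_u$ be the densities of $z$ and $u$. Write $P_s$ and $\mathbb E_s$ for conditioning on $s$, and $\mathbb E_y$ for integration against the marginal law $P_y$. Put $m(s)=\mathbb E_su$ and
$$\ell_s(y)=\frac{\gamma(z-s)}{p_z(z)},\qquad\tilde\ell_s(y)=\frac{\gamma(u-m(s))}{p_u(u)},\qquad\Delta(s)=\mathbb E_s\log\frac{\ell_s}{\tilde\ell_s}.$$

Here $\ell_s=dP_s/dP_y$. The measure $\tilde\ell_sP_y$ has mass at most one, and its image under $f$ is $\mathcal N(m(s),I)$ restricted to $\{p_u>0\}$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and data processing give, respectively,
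$$\Delta(s)\ge\mathbb E_y\Big(\sqrt{\ell_s}-\sqrt{\tilde\ell_s}\Big)^2,\qquad\Delta(s)\ge\mathrm{KL}\big(P_{u\mid s}\,\|\,\mathcal N(m(s),I)\big).\tag{13}$$

Averaging the definition of $\Delta$ yields
$$\mathbb E\Delta(s)=I(z;s)+\tfrac K2\log2\pi+\tfrac12\mathbb E\|u-m(s)\|^2-H(u).$$
The views are independent given $s$, and $\mathsf L_\star=-2I(z;s)-K\log2\pi$. Hence
$$\mathsf L-\mathsf L_\star=\mathbb E\Delta_1(s)+\mathbb E\Delta_2(s)+\tfrac12\mathbb E\|m_1(s)-m_2(s)\|^2\ \ge0 .\tag{14}$$

For points $s_0,\dots,s_K$, let $A$ and $M$ be the matrices with rows $(s_i-s_0)^\top$ and $(m(s_i)-m(s_0))^\top$. For a constant vector $a$, we have
$$\Big(\log\frac{\tilde\ell_{s_i}}{\ell_{s_i}}-\log\frac{\tilde\ell_{s_0}}{\ell_{s_0}}\Big)_{i=1}^K=Mu-Az-a.\tag{15}$$

Suppose that (14) vanishes. By (A2), we can choose affinely independent points with $\Delta(s_i)=0$. Then (13) and (15) give $Mu=Az+a$ almost surely. The matrix $M$ is nonsingular because $Az$ has a density, so $u$ is affine in $z$. By (13), $u$ has conditional covariance $I$, so the linear part is orthogonal. Finally, $m_1=m_2$ and (A2) force the two affine maps to coincide.

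Conversely, a common rigid motion does not change $\mathsf L$. ∎

## Appendix D: Proof of Theorem 4

We keep the notation of Appendix C and first treat one view. Let $\|s\|\le R$. Constants $C$ depend only on the law of $s$, and $\varepsilon$ is small. Put $L=\log(1/\varepsilon)$, and write $X\lesssim Y$ for $X\le e^{C\sqrt L}Y$. This notation absorbs constants and powers of $L$.

**Step 1: Tail estimates.** Talagrand's inequality [25] states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$, where $W_2$ is the quadratic Wasserstein distance. By (13), on an enlarged probability space there is a standard Gaussian vector $\zeta$ with
$$\mathbb E_s\|u-m(s)-\zeta\|^2\le2\Delta(s).\tag{16}$$
For any event $E$, splitting at $\|\zeta\|^2=4L$ gives $\mathbb E_s[\|\zeta\|^21_E]\le4LP_s(E)+C\varepsilon$. The same bound holds for $z-s$. Therefore
$$\mathbb E_s\big[(1+\|z\|^2+\|u-m(s)\|^2)1_E\big]\le C\big(\Delta(s)+LP_s(E)+\varepsilon\big).\tag{17}$$

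Let $B=\{\|z\|\le R+2\sqrt L\}$. Then $P_s(B^c)\le C\varepsilon$. On $B$, we have $\gamma(z-s)/\gamma(z-s')\lesssim1$ for all $s,s'$ in the support. Expectations of nonnegative functions supported on $B$ can thus be transferred between any two of the laws $P_s$, at a cost absorbed by $\lesssim$.

**Step 2: An approximate linear relation.** Fix small balls about $K+1$ affinely independent points of the support. Each has positive probability, and $\mathbb E\Delta\le\varepsilon$ by (14). We can therefore choose one point $s_i$ in each ball so that $\Delta(s_i)\le C\varepsilon$ and $\|A^{-1}\|\le C$. Abbreviate $P_{s_0}$ and $\mathbb E_{s_0}$ to $P_0$ and $\mathbb E_0$.

Let $\delta_i=(\tilde\ell_{s_i}/\ell_{s_i})^{1/2}-1$. By (13), $\mathbb E_{s_i}\delta_i^2\le C\varepsilon$, and so $\mathbb E_0[\delta_i^21_B]\lesssim\varepsilon$. The event $G=B\cap\{\max_i|\delta_i|\le\frac12\}$ thus satisfies $P_0(G^c)\lesssim\varepsilon$. On $G$, we have $|\log(\tilde\ell_{s_i}/\ell_{s_i})|\le4|\delta_i|$.

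Put $v=u-m(s_0)$ and $x=z-s_0$. By (15), for some constant vector $a'$,
$$\mathbb E_0\big[\|Mv-Ax-a'\|^21_G\big]\lesssim\varepsilon .$$

**Step 3: Inversion and orthogonality.** Under $P_0$, the vector $x$ is standard Gaussian and $\mathbb E_0\|v\|^2\le C$. With $P_0$-probability at least $1/2$, we therefore have
$$\|x\|\le C,\qquad\|v\|\le C,\qquad\|Mv-Ax-a'\|\le\varepsilon^{1/4}.$$
Let $w$ be a unit vector. On this event, $w^\top Ax$ lies in a fixed interval of length $2C\|M^\top w\|+2\varepsilon^{1/4}$. This Gaussian variable has standard deviation at least $1/C$, so the length is bounded below. Hence $\|M^{-1}\|\le C$. The same event shows that $\|M^{-1}a'\|\le C$.

Put $\Theta=M^{-1}A$. Using Step 2 on $G$ and (17) on $G^c$, we obtain
$$\mathbb E_0\|v-\Theta x-M^{-1}a'\|^2\lesssim\varepsilon .$$
By (16), the standard deviation of $w^\top v$ is within $C\sqrt\varepsilon$ of one. Thus $(\|\Theta^\top w\|-1)^2\lesssim\varepsilon$ for every unit $w$. By the singular value decomposition, $\|\Theta-O\|^2\lesssim\varepsilon$ for some orthogonal $O$. For a suitable $b$, the residual $\rho=u-Oz-b$ then satisfies $\mathbb E_0\|\rho\|^2\lesssim\varepsilon$.

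**Step 4: Removing the conditioning.** By Step 1, $\mathbb E_s[\|\rho\|^21_B]\lesssim\varepsilon$ uniformly in $s$. Consider the identity
$$m(s)-b=Oz+\rho-(u-m(s)).$$
Averaging its squared norm over $B$ under $P_s$ and using (16) gives $\|m(s)-b\|^2\le C(1+\Delta(s))$. Solving the same identity for $\rho$ and applying (17) gives
$$\mathbb E_s[\|\rho\|^21_{B^c}]\le C(\Delta(s)+L\varepsilon).$$
Averaging over $s$ yields $\mathbb E\|\rho\|^2\lesssim\varepsilon$.

Apply this to both views, obtaining $O_q$ and $b_q$. Jensen's inequality gives $\mathbb E\|m_q(s)-O_qs-b_q\|^2\lesssim\varepsilon$. With (14), it follows that
$$\mathbb E\|(O_1-O_2)s+b_1-b_2\|^2\lesssim\varepsilon .$$
Since $\operatorname{Cov}(s)\succ0$, we get $\|O_1-O_2\|^2+\|b_1-b_2\|^2\lesssim\varepsilon$. This proves (6).

**Step 5: Sharpness.** Let $s$ be uniform on $\{-1,1\}$, and let $y_q=z_q$. Put $J=[T,T+1]$ and $p_T=P_1(z\in J)$. Let $f$ be the identity outside $J$. On $J$, let it be the decreasing bijection that preserves the restriction of $\mathcal N(1,1)$. Use $f$ in both views, so that $m_1=m_2$.

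Because $f$ is bijective, the second inequality in (13) is an equality. Thus $\Delta(1)=0$. The density of $\mathcal N(-1,1)$ relative to $\mathcal N(1,1)$ is $e^{-2z}$, so
$$\mathsf L-\mathsf L_\star=\Delta(-1)\le\mathrm{KL}\big(P_{u\mid-1}\,\|\,\mathcal N(-1,1)\big)=2\,\mathbb E_{-1}[f(z)-z]\le2e^{-2T}p_T=:\varepsilon_T .$$

For $O=-1$, the error is bounded below by a positive constant, since $|f(z)-z|\le1$ and $\operatorname{Var}(2z)=8$. For $O=1$, condition on $s=1$ and $z\in J$. The function $f$ is decreasing there, and the conditional density of $z$ is at most $CT$. Hence the conditional variances satisfy $\operatorname{Var}(f(z)-z)\ge\operatorname{Var}(z)\ge1/(CT^2)$. Therefore
$$\mathsf{err}\ge\frac{\varepsilon_T\,e^{2T}}{CT^2}.$$
Since $\log(1/\varepsilon_T)\sim T^2/2$, this exceeds $\varepsilon_Te^{\sqrt{\log(1/\varepsilon_T)}}$ for large $T$. ∎

## Appendix E: Proof of Theorem 5

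Put $\lambda_\vartheta=l_\vartheta-l_{\vartheta_\star}$ and $\varepsilon_\vartheta=\mathbb E\lambda_\vartheta$. Constants may now depend on the network class. After replacing $\Lambda$ by $C(1+\Lambda^2)$, we may assume that $\lambda_\vartheta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $\vartheta$.

**Step 1: Comparison with (5).** By the change-of-variables formula and subadditivity of entropy,
$$H(y_q)+\mathbb E\log|\det DF_q|=H(u_q,k_q)\le H(u_q)+\tfrac12\mathbb E\|k_q\|^2+\tfrac{M_q-K}2\log2\pi .$$
Equality holds at $\vartheta_\star$. Hence $0\le\mathsf L-\mathsf L_\star\le\varepsilon_\vartheta$.

**Step 2: A variance bound.** We claim that, for every $\tau\in(0,\frac12)$,
$$\mathbb E\lambda_\vartheta^2\le C_\tau\,\varepsilon_\vartheta^{1-\tau}.\tag{18}$$
Since $\mathbb E\Lambda^2<\infty$, it suffices to bound the left side by $C_\tau\varepsilon^{1-\tau}$ for every small positive $\varepsilon\ge\varepsilon_\vartheta$.

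Let $X_q$ be the logarithm of the ratio of the true conditional density of $y_q$ given $s$ to the probability density
$$\gamma(u_q-m_q(s))\,\gamma(k_q)\,|\det DF_q| .$$
Then $\lambda_\vartheta=X_1+X_2+W$, where
$$2W=\|u_1-u_2\|^2-\|n_1-n_2\|^2-\sum_q\big(\|u_q-m_q(s)\|^2-\|n_q\|^2\big).$$

All three terms have nonnegative means, so $\mathbb EX_q\le\varepsilon$. Also $\mathbb Ee^{-X_q}\le1$. The inequality $e^{-x}-1+x\ge\frac13\min(x^2,1)$ then gives $\mathbb E\min(X_q^2,1)\le3\varepsilon$.

Let $\rho_q=u_q-Oz_q-b$ be the residuals from Theorem 4, and put $r=\sum_q(\|\rho_q\|+\|\mathbb E_s\rho_q\|)$. Then $\mathbb Er^2\lesssim\varepsilon$ and
$$|W|\le Cr\,(r+\|n_1\|+\|n_2\|).$$
Outside an event of probability $C\varepsilon$, both $\|n_q\|^2$ are at most $4\log(1/\varepsilon)$. It follows that $\mathbb E\min(W^2,1)\lesssim\varepsilon$, and hence $\mathbb E\min(\lambda_\vartheta^2,1)\lesssim\varepsilon$.

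Finally, for $t\ge1$,
$$\mathbb E\lambda_\vartheta^2\le t^2\,\mathbb E\min(\lambda_\vartheta^2,1)+\mathbb E[\Lambda^21_{\Lambda>t}].$$
Taking $t=\varepsilon^{-\tau/4}$ and using the moments of $\Lambda$ proves (18).

**Step 3: Concentration.** Take a $1/N$-net of the parameter set with $O(N^p)$ points. With probability tending to one, all samples have $\Lambda\le N^\tau$, and the sample mean of $\Lambda$ is at most $C$. Truncating to the event $\Lambda\le N^\tau$ changes each population mean by $O(1/N)$.

Write $\bar\lambda_\vartheta$ for the sample mean of $\lambda_\vartheta$. By Bernstein's inequality, (18) and a union bound, with probability tending to one every net point satisfies
$$\varepsilon_\vartheta\le\bar\lambda_\vartheta+C\sqrt{\frac{\varepsilon_\vartheta^{1-\tau}\log N}{N}}+CN^{\tau-1}\log N .$$

An empirical minimizer has $\bar\lambda_\vartheta\le0$. Moving to the nearest net point changes both $\bar\lambda_\vartheta$ and $\varepsilon_\vartheta$ by $O(1/N)$. Solving the inequality gives $\varepsilon_\vartheta\le CN^{\tau-1}\log N$ for every minimizer. Choose $\tau<\eta$, and apply Step 1 and Theorem 4. ∎
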